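# Correspondenceless global localisation of 2D scans of unknown orientation, anchored on one disc of free space

Claude

*Autonomous unpublished manuscript*

## Abstract

This study considers the recovery of both the location and the orientation of a 2D LIDAR sensor from one scan and a map, with no initial guess. The map is an arbitrary finite point set. The true pose is assumed to be *anchored*: the obstacles nearest to the sensor agree in scan and map to within a known tolerance η. All other measurements may be wrong.

Two results are proved. First, in every map, the anchored poses lie within O(η) of finitely many straight and circular motions, whose number is bounded independently of η. Second, these motions can be found, and the whole scan scored along them, by Discrete Fourier Transforms. The resulting randomised method returns a pose that fits the map as well as the true pose does, under any non-decreasing loss, up to a prescribed slack. For fixed slack and a fixed ratio of largest to smallest range, with walls and scan sampled at a pitch of order η, its execution time is near-linear in the size of the map.

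Both results extend to six degrees of freedom, provided scan and map agree on a ball whose nearest surfaces are far from planar, spherical and cylindrical symmetry.

**Keywords:** global localisation, scan-to-map-scan matching, perceptual aliasing

## 1. Introduction

A mobile robot with a 2D LIDAR sensor localises itself by finding the rigid motion that lays its scan over its map. Filotheou [1] proposed to do so without pairing rays, correcting the location estimate by a Fourier coefficient of the difference between the real scan and a simulated one. That method needs a nearby initial estimate and the exact orientation. In the simulations of [1], orientation errors of at most 0.01 rad inflate the location error up to fivefold. In [2] the same author drops both requirements and ranks random pose hypotheses, with experimental rather than proved guarantees.

The obstacle to a guarantee is ambiguity. If the sensor's range is $n$ times the required resolution, a room contains about $n^3$ poses, and checking one against every ray costs about $n$ operations. Corridors, round rooms and rows of pillars admit many poses that differ in only a few rays. Occlusion makes global quantities such as centroids unreliable. For partially overlapping planar point sets, the best published worst-case bound known to us is quadratic [8].

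This paper shows that the ambiguity always has a rigid form. The distance to the nearest obstacle, measured from points close to the sensor, is unaffected by occlusion. Two poses that both reproduce these distances differ by an approximate symmetry of a distance function. We prove that such a function has no room for two independent small symmetries, however rough the walls are. The surviving poses therefore gather along uniform rotations and translations, to within a constant multiple of the noise (Theorem 1).

Along such a motion, matching is a convolution. This leads to an iteration whose state is a whole line or circle of poses, and whose error halves at every step. In the room above it takes time $\tilde O(\Lambda^3n)$, where $\Lambda$ is the ratio of the largest to the smallest range (Theorem 2). It requires scan and map to agree around one free disc. For a panoramic sensor this holds whenever its immediate surroundings are correctly mapped and measured (Theorem 3).

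Section 2 states the problem, fixes definitions and reviews earlier solutions. Section 3 gives the theorems, their proofs and the algorithm. Section 4 examines the assumptions, and Section 5 concludes. The appendix treats three dimensions.

## 2. The overall problem & current solutions

### 2.1. Problem and objective formulation

We identify the plane with $\mathbb C$. A *pose* is a map $gz=e^{i\theta}z+l$ from the sensor's frame to the map's. We write $d_X(z)$ for the distance from $z$ to a set $X$, and $B(z,b)$ for a closed disc.

**Problem 1.** The following are given:

- a map $M$ of $m$ points, such as wall samples or the endpoints of a map-scan;
- a scan $\mathcal S$ of $N$ endpoints in the sensor's frame, with smallest range $r>0$ and largest range $R$;
- a tolerance $0<\eta\le r/2$ and a slack $0<\varepsilon\le1$;
- a non-decreasing loss $\ell:[0,\infty)\to[0,\infty)$, computable in constant time.

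At least one pose is assumed to be η-anchored (Definition 2). The objective is a pose $\hat g$ such that, for every η-anchored pose $g$,

$$\sum_{p\in\mathcal S}\ell\big(d_M(\hat gp)\big)\le(1+\varepsilon)\sum_{p\in\mathcal S}\ell\big((1+\varepsilon)\,d_M(gp)+\varepsilon\eta\big).\tag{$*$}$$

Put $\Lambda=R/r$. Let $K$ be the number of squares of a grid of side $r$ that contain a map point. Time is counted in arithmetic operations, including rounding and elementary functions. The notation $\tilde O$ hides factors polylogarithmic in $m$, $N$, $R/\eta$, $1/\varepsilon$ and the inverse of the permitted failure probability.

### 2.2. Definitions

**Definition 1** *(Distances and cells).* For $b>0$ let

$$D_b(g,g')=\max_{|z|\le b}|gz-g'z|=|l-l'|+b\,|e^{i\theta}-e^{i\theta'}|,$$

and let $D=D_{2r}$. Note that $D_b(kg,kg')=D_b(g,g')$ for every rigid motion $k$. A *cell* $Q$ is a closed $D$-ball of radius $\rho=10^{-4}r$. Its centre is $g_Q$, with location $l_Q$. The concentric ball of radius $2\rho$ is $Q^+$.

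**Definition 2** *(Anchored poses).* Let $E_X(z,b)$ be the set of points of $X$ that are nearest, within $X$, to some point of $B(z,b)$. A pose $g$ with location $l$ is *η-anchored* if

$$d_M(gp)\le\eta\ \text{ for all }p\in E_{\mathcal S}(0,r/4),\qquad d_{\mathcal S}(g^{-1}q)\le\eta\ \text{ for all }q\in E_M(l,r/4).$$

**Remark 1.** An anchored pose has $d_M(l)\le r+\eta$. Hence all the points $p$ and $q$ above lie within $2r$ of the sensor. Say that scan and map *agree* on a disc if each point of $g\mathcal S$ or $M$ in that disc is within η of the other set. Agreement on $B(l,2r)$ implies that $g$ is η-anchored.

**Definition 3** *(Tracks).* A *track* is a curve of poses $t\mapsto g_0\phi_t$, $|t|\le1$. Here $\phi_t$ is a uniform rotation about a fixed point or a uniform translation, and $\phi_0$ is the identity. We require an angular speed of at most $1$, and that the origin move at speed at most $r$. A point $z$ then moves at speed at most $r+|z|$.

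**Definition 4** *(Views).* Let $\mathcal O$ be the closed set of physical obstacles and $l$ the true location. A finite set $X$ is a *$W$-view from $x$* if:

- **(V1)** every point of $X\cap B(l,2r)$ is within $W$ of $\mathcal O$;
- **(V2)** for every $o\in\mathcal O\cap B(l,2r)$, some point of $X$ is within $W$ of the segment $[x,o]$.

**Remark 2.** Condition (V2) allows occlusion: either $o$ or something in front of it is recorded. A map within Hausdorff distance $W$ of $\partial\mathcal O$ is a $W$-view from $l$, because $[l,o]$ meets $\partial\mathcal O$.

Now take a panoramic sensor with $N_0\ge10$ equiangular rays, reach at least $3r$, and range errors at most $w$. Suppose $\mathcal O$ is a union of discs of radius $b=3\pi r/N_0$. Some ray is aimed through the disc containing $o$, and it stops within $2b$ of $[l,o]$. So the scan is a $(w+2b)$-view from $l$.

### 2.3. State-of-the-art approaches

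Guibas, Motwani and Raghavan [3] solve global localisation for an exact visibility polygon and a known orientation. With noise and unknown orientation, the usual tools are correlative search [4] and branch-and-bound [5, 6]. Bilevich, Buber and Halperin [7] give a complete subdivision method, whose cost grows with the number of rays times the number of reported poses. The cost of such searches depends on how ambiguous the environment is.

Cardoze and Schulman [8] match a pattern into a point set, both of size at most $n$. Omitting secondary parameters, they take time about $n\log n$ under translations and $n^d\log n$ under rigid motions of $\mathbb R^d$. They need no anchor, and the present paper does not improve their bound in that generality. The combination of hashing and convolution in Lemma 3 follows their technique. Indyk and Venkatasubramanian [9] reach near-linear time for the congruence of whole sets, which excludes partial overlap. Rubix [12] solves exact bijective least-squares alignment in $O(n^5)$ operations.

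Sampling methods such as Super 4PCS [10] handle partial overlap quickly. However, verification on a small uniform sample estimates the fraction of unexplained rays only additively, so it cannot separate poses that differ in a few rays. PESTO [11] runs in time $O(n\log n)$, and its error bounds assume that the correspondences it selects are approximately correct.

The infinitesimal form of Theorem 1 is known. Censi [13] identifies corridors and circles as the degenerate cases of the Fisher information. Gelfand and Guibas [14] use the corresponding slippable surfaces in space. These analyses differentiate a smooth surface at one pose, whereas Theorem 1 concerns finite displacements of arbitrary sets. Distance functions in free space were used as localisation features by Millane et al. [15].

## 3. The proposed method

### 3.1. The shape of the ambiguity

**Theorem 1.** *Let $M$, $\mathcal S$ and η be as in Problem 1. The η-anchored poses of any one cell lie within $D$-distance $500\eta$ of a single track. All η-anchored poses lie within $500\eta$ of $O(K)$ tracks, and at most $O(Kr/\eta)$ of them are pairwise η apart. The constants are absolute.*

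Subsection 3.4 contains the proof. The last count is attained, up to a constant, by a collection of round rooms of radius $r$, since every orientation at the centre of every room is then anchored.

### 3.2. Global localisation

**Theorem 2.** *There is a randomised algorithm for Problem 1 that runs in time*

$$\tilde O\Big(\varepsilon^{-7}\big(\Lambda^3m+\Lambda K\,(N+R/\eta)\big)\Big).\tag{1}$$

*Except with the permitted failure probability, it returns a list $\mathcal L$ of poses and a pose $\hat g\in\mathcal L$ such that:*

1. *every η-anchored pose is within $D_R$-distance $\varepsilon\eta$ of a member of $\mathcal L$;*
2. *every member of $\mathcal L$ satisfies Definition 2 with $4\eta$ and $r/5$ in place of η and $r/4$;*
3. *$\hat g$ attains objective $(*)$.*

Subsection 3.5 contains the proof. For fixed ε, two cases of (1) are of main interest.

- If the map has diameter $O(R)$, as a map-scan of comparable reach does, then $K=O(\Lambda^2)$. The time is $\tilde O(\Lambda^3(m+N+R/\eta))$.
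- If the map has any extent and consists of connected walls of diameter at least $r$, sampled at pitch at most η, then $K=O(m\eta/r)$. For $N=O(R/\eta)$ the time is $\tilde O(\Lambda^3m)$.

A threshold loss illustrates $(*)$. Suppose the true pose is anchored and places all but $k$ endpoints within η of the map. Then $\hat g$ places all but $(1+\varepsilon)k$ within $(1+2\varepsilon)\eta$. For $k=0$, a single ray suffices to reject a false pose. The choice $\ell(d)=d^2$ gives the objective of point-to-point ICP.

### 3.3. The true pose is anchored

**Theorem 3.** *Let $g$ be the true pose, with location $l$, and let $W\le r/44$. Suppose that $g\mathcal S$ is a $W$-view from $l$, and that $M$ is a $W$-view from some point within $r/4$ of $l$. Then $g$ is $22W$-anchored.*

Subsection 3.6 contains the proof. The theorem covers a full map with no prior estimate. It also covers one map-scan taken within $r/4$ of the true location, at any orientation.

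### 3.4. Proof of Theorem 1

We use the classical Cayley coordinates of planar kinematics [16]. To a motion $h$ with angle $|\theta|<\pi$ assign the vector

$$\xi_h=(\omega,v)\in\mathbb R\times\mathbb C,\qquad\omega=2\tan(\theta/2),\qquad v=(1-i\omega/2)\,h(0).$$

Give these vectors the Euclidean norm of $\mathbb R^3$, and regard each as a field $\xi(z)=i\omega z+v$. Then $|\xi(z)|\le\sqrt{1+|z|^2}\,|\xi|$. Since $e^{i\theta}=(1+i\omega/2)/(1-i\omega/2)$,

$$hz-z=\xi_h\Big(\frac{z+hz}2\Big)=\frac{\xi_h(z)}{1-i\omega/2},\qquad\xi_{h^{-1}}=-\xi_h.\tag{2}$$

Call $h$ a *δ-symmetry* of a function $f$ if $|f(hz)-f(z)|\le\delta$ whenever $z$ and $hz$ both lie in $B(0,1)$. The inverse of a δ-symmetry is again one.

**Lemma 1.** *Let $f=d_X$ for a non-empty closed set $X$, with $f(0)\ge1$. Let $h_1,h_2$ be δ-symmetries of $f$ whose vectors satisfy $|\xi_2|\le|\xi_1|\le1/400$. Then $|\xi_2-\alpha\xi_1|\le22\delta$ for some $|\alpha|\le1$.*

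*Proof.* Put $s=|\xi_1|$; we may assume $s>0$. Let $\hat\xi=\xi_1/s=(\omega,v)$. Write

$$\xi_2=\alpha\xi_1+\beta\zeta,$$

where $\zeta=(\omega',v')$ is a unit vector orthogonal to $\hat\xi$, $|\alpha|\le1$ and $0\le\beta\le s$. We may assume $\beta>0$. We shall use $O(1/\beta)$ applications of the two symmetries to increase $f$ by a fixed amount.

*A disc on which the fields are transversal.* With $\times$ denoting the planar determinant,

$$\Delta(z):=\hat\xi(z)\times\zeta(z)=v\times v'+(\omega'v-\omega v')\cdot z.$$

Up to signs, the three coefficients are the components of the cross product of two orthonormal vectors. Their squares therefore sum to $1$.

Choose $z_0$ on the circle $|z|=3/4$ to maximise $|\Delta|$. Then $|\Delta(z_0)|\ge3/4$. On $U=B(z_0,1/8)$ the function Δ has constant sign, and

$$5/8\le|\Delta|\le\sqrt2.\tag{3}$$

Unit fields have length at most $5/4$ at $z_0$. Hence $\lambda=|\hat\xi(z_0)|$ lies in $[3/5,5/4]$.

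*An exact invariant of $h_1$.* Write $z=z_0+(x+iy)e$ with $e=\hat\xi(z_0)/\lambda$, and set

$$\psi=\lambda y-\tfrac\omega2(x^2+y^2).$$

We have $\hat\xi(z)=(\lambda-\omega y+i\omega x)e$. So the derivative of ψ at $z$ in direction $u$ is $\hat\xi(z)\times u$.

The increment of a quadratic function along a segment equals its derivative at the midpoint applied to the displacement. Consider a step inside $U$ with midpoint $\bar z$. By (2) its length is at most $\sqrt2s$, and:

- $h_1^{\pm1}$ preserves ψ and changes $x$ by $\pm s(\lambda-\omega y(\bar z))$, where $\lambda-\omega y(\bar z)\ge3/5-1/8=0.475$;
- $h_2^{\pm1}$ changes ψ by $\pm\beta\Delta(\bar z)$.

On $U$ we also have $|y|\le\frac53|\psi|+\frac5{48}|z-z_0|$. Since $|z-z_0|\le|x|+|y|$, this gives

$$|z-z_0|\le3\max(|x|,|\psi|).\tag{4}$$

*The walk.* Let $a=1/40$. Since $f(z_0)\ge1/4$, we can move a distance $a$ from $z_0$ towards a nearest point of $X$. The resulting point $z_1$ satisfies $f(z_1)=f(z_0)-a$, and

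$$z\in U,\qquad|x|\le a,\qquad|\psi|\le1.27a.\tag{5}$$

Starting from $z_1$, repeat the following.

1. If $|x|>\sqrt2s$, apply whichever of $h_1^{\pm1}$ reduces $|x|$.
2. Otherwise, if $|\psi|>\sqrt2s$, apply whichever of $h_2^{\pm1}$ reduces $|\psi|$.
3. Otherwise stop.

Conditions (5) persist. Indeed, (4) and (5) give $|z-z_0|<0.096$, and a step is shorter than $0.004$, so the step stays in $U$. Neither kind of step overshoots zero. After a step of the second kind, $|x|\le2\sqrt2s<a$.

Let $n_1$ and $n_2$ count the two kinds of step. By (3),

$$n_2\le\frac{1.27a}{0.625\,\beta}<\frac{2.04a}\beta.$$

Each such step adds at most $\sqrt2s$ to $|x|$. Using $\beta\le s$,

$$n_1\le\frac{a+\sqrt2s\,n_2}{0.475\,s}<\frac{8.2a}\beta.$$

So the walk stops after fewer than $11a/\beta$ steps. By (4) it ends within $3\sqrt2s<a/2$ of $z_0$. Since $f$ is 1-Lipschitz, it has increased by at least $a/2$. Each step changes it by at most δ. Therefore $a/2\le11a\delta/\beta$, that is, $\beta\le22\delta$. ∎

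Now fix a cell $Q$. Put $P=E_{\mathcal S}(0,r/5)$ and $E_Q=E_M(l_Q,\,r/5+2\rho)$, and define

$$\operatorname{err}(g)=\max\Big\{\max_{p\in P}d_M(gp),\ \max_{q\in E_Q}d_{\mathcal S}(g^{-1}q)\Big\}.$$

This function has two properties.

**(E1)** *If $g\in Q$ is η-anchored, then $\operatorname{err}(g')\le\eta+D(g,g')$ for every pose $g'$.*

Since $r/5+3\rho\le r/4$, we have $\operatorname{err}(g)\le\eta$. By Remark 1, the points $p$ and $z=g^{-1}q$ have modulus at most $2r$. It remains to note that $|g'^{-1}q-g^{-1}q|=|gz-g'z|$.

**(E2)** *If $g\in Q^+$ and $|z|\le r/5$, then $|d_M(gz)-d_{\mathcal S}(z)|\le\operatorname{err}(g)$.*

A point $p\in\mathcal S$ nearest to $z$ lies in $P$, and $d_M(gz)\le|z-p|+d_M(gp)$. A point $q\in M$ nearest to $gz$ lies in $E_Q$, and $d_{\mathcal S}(z)\le|gz-q|+d_{\mathcal S}(g^{-1}q)$.

**Lemma 2.** *Let $L\subset Q^+$ be non-empty and compact, with $\operatorname{err}\le\delta$ on $L$. Then $L$ lies within $D$-distance $500\delta$ of one track. If $L$ is finite, the track can be computed in time $O(|L|)$.*

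*Proof.* Choose the unit of length so that $r=5$. Fix $g_0\in L$, and consider the motions $h=g_0^{-1}g$ for $g\in L$.

If $z,hz\in B(0,1)$, then by (E2) both $d_{\mathcal S}(z)$ and $d_{\mathcal S}(hz)$ are within δ of $d_M(gz)=d_M(g_0hz)$. So $h$ is a $2\delta$-symmetry of $d_{\mathcal S}$. Also $D_1(h,\mathrm{id})\le4\rho=1/500$, whence

$$|\xi_h|\le\frac{D_1(h,\mathrm{id})}{\cos(\theta/2)}\le\frac1{400}.$$

Let $h_1$ be the motion with the longest vector, $\xi_1$. By Lemma 1, every $\xi_h$ is within $44\delta$ of some $\alpha\xi_1$ with $|\alpha|\le1$.

The motions with vectors $\alpha\xi_1$ are rotations about the zero of the field $\xi_1$, or parallel translations if that field is constant. They form a family $\phi_t$, $|t|\le1$, with $\phi_1=h_1$, which obeys the speed limits of Definition 3.

Finally, apply the last expression for $hz-z$ in (2) on $|z|\le10$. For vectors of norm at most $1/400$ it gives $D(h,h')\le11|\xi_h-\xi_{h'}|$. So every $g\in L$ is within $484\delta$ of the track $g_0\phi_t$. ∎

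Apply Lemma 2 to $\{g\in Q:\operatorname{err}(g)\le\eta\}$, if this set is non-empty. By (E1) it contains the anchored poses of $Q$, which proves the first assertion of Theorem 1.

Next, cover all poses by cells centred on a lattice, with location pitch of order $r$ and constant angular pitch. Call a cell *relevant* if $d_M(l_Q)\le3r$. There are $O(K)$ relevant cells, and by Remark 1 they contain every anchored pose. Each track has $D$-length $O(r)$, so its $500\eta$-neighbourhood contains $O(r/\eta)$ poses that are pairwise η apart. ∎

### 3.5. Proof of Theorem 2

We first show that all poses along one motion can be scored together.

**Lemma 3.** *Let $X,Y$ be finite sets, with $X$ inside a disc of radius $b$. Let $\phi_t$ be a uniform rotation or translation, of angular speed at most $1$, that moves each point of $X$ at speed at most $b$. Let $0<\tau\le b$, $0<\varepsilon\le1$, and let $T\subset[-1,1]$ be finite. Put*

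$$\mu_\tau(t)=\#\{x\in X:d_Y(\phi_tx)>\tau\}.$$

*In time $\tilde O(|X|+|T|+b/(\varepsilon\tau)+|Y|/\varepsilon^3)$ one can compute numbers $\tilde\mu_\tau(t)$ that satisfy, except with the permitted failure probability,*

$$\frac{\mu_{(1+\varepsilon)\tau}(t)}{1+\varepsilon}\le\tilde\mu_\tau(t)\le\mu_\tau(t)\qquad\text{for all }t\in T.\tag{6}$$

*Proof.* Let $a=\varepsilon\tau/4$. Suppose first that $\phi_t$ rotates about $c$ with angular velocity $w$.

*Reduction to integer shifts.* Put $x$ in class $j$ if $j\ge0$ is least with $|x-c|\le2^ja$. Only $O(\log(b/a))$ classes are non-empty. We treat them separately and add the counts.

For class $j$, let φ be the polar angle about $c$ of one of its points, and use the chart

$$\Phi(u,v)=c+av\,e^{i(\varphi+2^{-j}u)},\qquad\lfloor2^{j-1}\rfloor\le v\le2^j.$$

This chart is $a$-Lipschitz in each variable, and $\phi_t$ acts by adding $2^jwt$ to $u$. Let $A=\min(2^j,2b/a)\ge1$. The diameter bound gives coordinates with $|u|\le\pi A$ for the points of the class. The speed bounds give $|2^jwt|\le A$.

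Round $u$, $v$ and the shift to integers. This moves $\phi_tx$ by at most $3a/2$, and all shifted points have $|u|\le6A$. Let $Z$ be the set of integer points of the chart with $|u|\le6A$ and $d_Y(\Phi(u,v))\le\tau+2a$. The rounded point lies in $Z$ if $d_Y(\phi_tx)\le\tau$. It lies outside $Z$ if $d_Y(\phi_tx)>(1+\varepsilon)\tau$.

The chart winds less than twice about $c$. For $j\ge1$ its grid spacing is at least $a/2$ along each coordinate curve, and for $j=0$ it has $O(1)$ points. So $Z$ has $O(|Y|/\varepsilon^2)$ points, which can be listed by scanning around each point of $Y$.

For a translation, one Cartesian chart aligned with the motion gives the same reduction, with $A=2b/a$.

*Counting.* It remains to estimate, for each integer shift $s$, the number $\nu(s)$ of rounded points $(u,v)$, counted with multiplicity, for which $(u+s,v)\notin Z$.

Let $q=\lceil12A+1+4|Z|/\varepsilon\rceil$. Draw an independent uniform offset $\chi_v\in\mathbb Z_q$ for each row $v$ that occurs, and set $H(u,v)=u+\chi_v\bmod q$. Let $\tilde\nu(s)$ count the rounded points with $H(u,v)+s\notin H(Z)$. These numbers form one cyclic correlation, which the fast Fourier transform computes in time $O(q\log q)$.

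Always $\tilde\nu\le\nu$. A shifted point outside $Z$ cannot collide with a point of $Z$ in its own row, since $q>12A$. It collides with each other point of $Z$ with probability $1/q$. Hence $\mathbb E(\nu-\tilde\nu)\le\varepsilon\nu/4$. By Markov's inequality, with probability at least $1/2$,

$$\tilde\nu\ge(1-\varepsilon/2)\,\nu\ge\nu/(1+\varepsilon).$$

Taking the maximum over logarithmically many independent trials gives (6). ∎

We now process each relevant cell $Q$ separately. For $g\in Q^+$, every residual $d_M(gp)$ is at most $5R$. So only the $m_Q$ map points within $7R$ of $l_Q$ matter. The sets $P$ and $E_Q$ are read off two Voronoi diagrams in time $\tilde O(N+m_Q)$. Three further ingredients are needed.

*Grids.* Let $\gamma:t\mapsto g_0\phi_t$ be a track and let $\sigma\le\rho$. Every pose within $D$-distance σ of γ has the form $g_0\phi_tk$ with $D(k,\mathrm{id})\le\sigma$.

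For $b\ge2r$ and $\delta\le\rho$, take a $\delta/2$-net $\mathcal K$ of these motions $k$ in the metric $D_b$. Take also a sufficiently fine equally spaced set $T\subset[-1,1]$. We can arrange

$$|\mathcal K|=O\big((1+\sigma/\delta)^3\,b/r\big),\qquad|T|=O(b/\delta).$$

Then every pose within σ of γ is within $D_b$-distance δ of the grid

$$G(\gamma,\sigma,b,\delta)=\{g_0\phi_tk:t\in T,\ k\in\mathcal K\}.$$

*Filtering at level $\tau\le r$.* For each $k\in\mathcal K$, apply Lemma 3 twice, with slack $1$ and radius $O(r)$. First use $X=kP$, $Y=g_0^{-1}M$ and $\phi_t$. Then use $X=g_0^{-1}E_Q$, $Y=k\mathcal S$ and $\phi_{-t}$. Keep the grid poses in $Q^+$ for which both counts vanish. By (6), every grid pose in $Q^+$ with $\operatorname{err}\le\tau$ is kept, and every kept pose has $\operatorname{err}\le2\tau$.

*Contraction.* We maintain a track γ and a radius σ such that every η-anchored pose of $Q$ is within σ of γ. Initially γ is the constant track $g_Q$, and $\sigma=\rho$.

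While $\sigma\ge5000\eta$, put $\delta=\sigma/5000$ and filter $G(\gamma,\sigma,2r,\delta)$ at level $2\delta$. Each anchored pose of $Q$ is within δ of a grid pose. That pose lies in $Q^+$, and by (E1) it is kept. If nothing is kept, we therefore discard the cell.

Otherwise Lemma 2 gives a track within $2000\delta$ of all kept poses. It is within $2001\delta\le\sigma/2$ of all anchored poses of $Q$. Replace γ by this track and halve σ. There are $O(\log(r/\eta))$ rounds, each with $|\mathcal K|=O(1)$.

*The list.* When the loop ends, put $\varepsilon'=\varepsilon/3$ and filter

$$G\big(\gamma,\sigma,2R,\min(\varepsilon'\eta,\rho)\big)$$

at level $2\eta$. Add the kept poses to $\mathcal L$. By (E1), each anchored pose of $Q$ is within $D_{2R}$-distance $\varepsilon'\eta$ of one of them, which proves assertion 1. Kept poses lie in $Q^+$ and have $\operatorname{err}\le4\eta$, which proves assertion 2.

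*The estimate.* Let $\tau_i=\varepsilon'\eta(1+\varepsilon')^i$ for $i\ge0$. For each $k\in\mathcal K$ and each $\tau_i\le5R$, apply Lemma 3 to $X=k\mathcal S$ and $Y=g_0^{-1}M$, with slack $\varepsilon'$ and radius $O(R)$. Give each listed pose the score

$$\tilde J(g)=N\ell(\tau_1)+\sum_{i:\ \tau_i\le5R}\big(\ell(\tau_{i+2})-\ell(\tau_{i+1})\big)\,\tilde\mu_{\tau_i}(g).$$

Insert (6) and telescope the sum separately for each endpoint. This yields

$$\frac1{1+\varepsilon'}\sum_p\ell\big(d_M(gp)\big)\le\tilde J(g)\le\sum_p\ell\Big(\max\big\{\tau_1,\ (1+\varepsilon')^2d_M(gp)\big\}\Big).\tag{7}$$

Let $\hat g$ minimise $\tilde J$ over $\mathcal L$. Given an anchored pose $g$, take $g'\in\mathcal L$ with $D_R(g,g')\le\varepsilon'\eta$. For $g'$, the argument of ℓ on the right of (7) is at most

$$(1+\varepsilon')^2\big(d_M(gp)+\varepsilon'\eta\big)\le(1+\varepsilon)\,d_M(gp)+\varepsilon\eta.$$

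Since $\tilde J(\hat g)\le\tilde J(g')$, the left side of (7) for $\hat g$ gives $(*)$.

*Time and probability.* The scoring dominates. It uses $O(\Lambda\varepsilon^{-3})$ motions $k$ and $\tilde O(1/\varepsilon)$ thresholds. So one cell costs

$$\tilde O\big(\varepsilon^{-7}\Lambda\,(m_Q+N+R/\eta)\big).$$

There are $O(K)$ relevant cells. Each map point is counted in $m_Q$ for $O(\Lambda^2)$ of them, and is assigned to them by bucketing. Summing gives (1). A union bound over all calls of Lemma 3 costs only a logarithmic factor. ∎

### 3.6. Proof of Theorem 3

Conditions (V1) and (V2) for the scan give $|d_{\mathcal O}(l)-r|\le W$. Fix $z\in B(l,r/4)$ and put $d=d_{\mathcal O}(z)$. Then

$$3r/4-W\le d\le5r/4+W.$$

Let $X,X'$ be the sets $g\mathcal S$ and $M$, in either order, with viewpoints $x,x'$. Both viewpoints are within $r/2\le d$ of $z$. Every point to which we apply Definition 4 below is within $d+2W$ of $z$, and hence lies in $B(l,2r)$.

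The segment from $x$ to an obstacle point nearest to $z$ lies in $B(z,d)$. So (V2) gives $d_X(z)\le d+W$, and then (V1) gives $d_X(z)\ge d-W$. The same bounds hold for $X'$.

Let $p\in X$ be nearest to $z$. By (V1) there is $o\in\mathcal O$ with $|o-p|\le W$, and so $|o-z|\le d+2W$. By (V2) some $p'\in X'$ is within $W$ of a point $u=(1-t)o+tx'$ with $0\le t\le1$. Convexity of the norm gives

$$d-2W\le|u-z|\le(1-t)(d+2W)+t\,r/2.$$

Since $d+2W\ge3r/4$, it follows that

$$|u-o|=t\,|x'-o|\le4W\,\frac{d+2W+r/2}{d+2W-r/2}\le20W.$$

Thus $|p-p'|\le22W$. The two orders of $X,X'$ give the two conditions of Definition 2. ∎

### 3.7. In algorithmic form

Algorithm 1 collects the steps of subsection 3.5.

```
Algorithm 1
Input:  M, S, η, ε, ℓ
Output: list L, estimate ĝ
 1  L ← ∅
 2  for each relevant cell Q
 3      γ ← constant track at the centre of Q;  σ ← ρ
 4      while σ ≥ 5000η
 5          δ ← σ/5000
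 6          F ← filter G(γ, σ, 2r, δ) at level 2δ
 7          if F = ∅, go to the next cell
 8          γ ← track of F (Lemma 2);  σ ← σ/2
 9      F ← filter G(γ, σ, 2R, min(εη/3, ρ)) at level 2η
10      score the poses of F (Lemma 3) and add them to L
11  return L and its member ĝ of least score
```

### 3.8. Commentary

No estimate of a single pose can contract towards the truth in every environment, since a round room has many equally good poses. A track can. Its error halves in every round until it is proportional to the disturbance, and the rate does not depend on the map.

A bound on the number of anchored poses would not give Theorem 2. Checking $r/\eta$ candidates against $N$ rays one by one is still quadratic. What makes a single convolution sufficient is that the candidates lie within $O(\eta)$ of an exact uniform motion.

## 4. A characterisation of the limitations

**Restricted field of view and unmapped objects.** Theorems 1 and 2 never use that the origin of the scan's frame is the sensor. It may be moved to any point off the scan. Suppose that scan and map agree on a disc of known radius $3r_0$, whose unknown centre is at distance $r_0$ from the scan, and that $\eta\le r_0/4$. By Remark 1, every origin within $r_0/4$ of that centre makes the true pose anchored. It therefore suffices to try $O((1+R/r_0)^2)$ grid points as origins and keep the best estimate. One undisturbed patch anywhere in view is enough.

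**The patch must be undisturbed.** Theorem 1 fails if agreement is required only on most of a wall. Take a long staircase with treads $L$ and risers $\epsilon L$, where ϵ is small. For integers $j$ and $|u|\le\epsilon L$, the translation by $(jL+u,\ j\epsilon L)$ maps it onto itself apart from a fraction $O(\epsilon)$ of its length. A cell contains of order $r/L$ such parallel segments of translations. As $\eta\to0$ each needs its own track, and $r/L$ is unbounded.

**Fit and identity.** Objective $(*)$ guarantees a good fit. It identifies the true pose only where no distant pose fits as well, which is why the list is also returned. The method does not check whether long rays pass through mapped walls.

**Constants.** The constants are large and have not been optimised. Even asymptotically, the gain over quadratic methods requires $\Lambda^3\ll R/\eta$. No experiments are reported, and no claim of real-time operation is made.

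## 5. Conclusions

Agreement between a scan and a map around one free disc confines the pose to within a constant multiple of the noise of $O(K)$ straight and circular motions. This holds in every planar map. These motions can be found and searched by Fourier transforms, without correspondences, an initial estimate or a known orientation. Under the sampling conditions of subsection 3.2, and for fixed range ratio and slack, the time is near-linear. The best possible dependence on the range ratio remains open.

## Appendix: six degrees of freedom

Let $M,\mathcal S\subset\mathbb R^3$. Define $r$, $R$, Λ and $K$ as before, with cubes in place of squares, and define $D_b$ by its first formula. Allow uniform screw motions in tracks. Here a pose is called η-anchored if scan and map agree on $B(l,2r)$, in the sense of Remark 1.

Call a function *symmetric* if it is constant on each member of a family of parallel planes, concentric spheres or coaxial cylinders that fills space.

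**Theorem 4.** *Fix $\kappa>0$ and let $0<\eta\le r/2$. Suppose that, on the open ball $|z|<r/5$, the function $d_{\mathcal S}$ is at uniform distance at least $\kappa r$ from every symmetric function. Then the η-anchored poses lie within $O(\eta)$ of $O(K)$ tracks. If such a pose exists, a randomised algorithm attains $(*)$ in time*

$$(\Lambda/\varepsilon)^{O(1)}\,\tilde O\big(m+K(N+R^2/\eta^2)\big).$$

*The implied factors depend on κ and are not explicit.*

A surface of extent $R$ sampled at pitch η has about $R^2/\eta^2$ points. For two such scans and fixed Λ, ε and κ, the time is thus near-linear.

*Proof.* Normalise $r=5$ and fix a Euclidean norm on the Lie algebra $\mathfrak{se}(3)$. We claim that Lemma 1 holds for $f=d_{\mathcal S}$ and $h_j=\exp\xi_j$, with $1/400$ and $22$ replaced by constants depending only on κ.

Suppose not. Then there is a sequence of examples with $\xi_2=\alpha\xi_1+\beta\zeta$ as before, $|\xi_1|\to0$ and $\delta/\beta\to0$. Pass to a subsequence along which $\xi_1/|\xi_1|\to\xi_*$, $\zeta\to\zeta_*$, and $f\to f_*$ uniformly on the unit ball. The vectors $\xi_*,\zeta_*$ are orthonormal, and $f_*$ is not symmetric.

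*Invariance under two flows.* Fix an interior point and a small $t>0$. For $j=\lfloor t/|\xi_1|\rfloor$, the powers $h_1^j$ tend to $\exp(t\xi_*)$. They change $f$ at that point by at most $j\delta\le t\delta/\beta\to0$. So $f_*$ is locally invariant under the flow of $\xi_*$.

For $\zeta_*$ we use a variant of the Lie–Trotter product formula. Let $s_0=0$. Choose $m_j\in\{-1,0,1\}$ so that $s_{j+1}=s_j+\alpha-m_j$ lies in $[-1/2,1/2]$. Define

$$\Pi_0=I,\qquad\Pi_{j+1}=h_1^{-m_j}h_2\,\Pi_j,\qquad V_j=e^{-s_j\xi_1}\Pi_j.$$

Then, as $4\times4$ matrices,

$$V_{j+1}V_j^{-1}=e^{-(s_j+\alpha)\xi_1}\,e^{\alpha\xi_1+\beta\zeta}\,e^{s_j\xi_1}=I+\beta\zeta+O(\beta|\xi_1|).$$

The estimate holds because the middle expression is smooth, equals $I$ when $\beta=0$, and $\beta\le|\xi_1|$. Hence $\Pi_j=e^{j\beta\zeta}+O(|\xi_1|)$ for $j\beta\le1$. Each $\Pi_j$ is a product of at most $2j$ δ-symmetries. For $j\le t/\beta$ and small $t$, all intermediate images of our point stay in the ball. Taking $j=\lfloor t/\beta\rfloor$ shows that $f_*$ is locally invariant under the flow of $\zeta_*$ as well.

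*The contradiction.* The distributional derivatives of $f_*$ along $\xi_*$ and $\zeta_*$ vanish. So do those along the Lie algebra $\mathfrak h$ they generate, which has dimension at least two. The rotational part of $\mathfrak h$ has dimension $0$, $1$ or $3$.

- In dimension $0$, $\mathfrak h$ contains two independent translations.
- In dimension $1$, it contains a screw and a non-zero translation. If the translation is parallel to the axis, the two generate the motions of a cylinder. Otherwise their bracket is a second independent translation.
- In dimension $3$, its translations form a rotation-invariant subspace. So either $\mathfrak h$ contains all translations, or $\mathfrak h\cong\mathfrak{so}(3)$. In the latter case its group is compact and consists of the rotations about a point.

Thus $f_*$ is locally constant along a family of planes, cylinders or spheres. Each such surface meets the ball in a connected set, so $f_*$ is symmetric. This contradiction proves the claim.

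*The remaining steps.* Take $\rho$ to be a small multiple of $r$, depending on κ. Put $P=\mathcal S\cap B(0,3r/2)$ and $E_Q=M\cap B(l_Q,3r/2)$, with an empty maximum read as zero. Property (E1) is unchanged. For (E2), the scan point nearest to $z$ lies in $P$. The map point nearest to $gz$ lies in $E_Q$ whenever $d_M(gz)<d_{\mathcal S}(z)$, which is the only case in which it is needed. Lemma 2 then follows from the claim, because the exponential map is bi-Lipschitz near zero. This proves the assertion about tracks.

In Lemma 3, add an axial coordinate $u'$ of pitch $a$ to the chart. A screw shifts both $u$ and $u'$, each within a range $O(b/a)$. Encode the pair by $u+(12\lceil A\rceil+1)u'$, which is additive and injective on that range. The same hashing then takes time $\tilde O(|X|+|T|+(b/a)^2+|Y|/\varepsilon^4)$.

The nets $\mathcal K$ have constant size during contraction and size $O(\Lambda^3\varepsilon^{-6})$ at the end. Each map point serves $O(\Lambda^3)$ cells. With $5000$ replaced by a suitable constant, the proof of Theorem 2 gives the stated time. ∎
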